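# On the null-mass phenomenon for credible balls in the Gaussian white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract:** For Gaussian priors with polynomially decaying variances, Leahu found that credible $\ell^2$-balls cover all members of a Sobolev space only when the prior gives that space probability zero. We prove that, when coverage is required uniformly over balls, the same is true of every prior. If a fixed prior gives positive mass to an open Sobolev ball, then the worst-case coverage of its credible balls over that ball tends to zero along almost all sample sizes, at every credibility level. We also determine where the phenomenon ends: in the scale of norms $H^{-s}$, $s\ge0$, a prior which charges the parameter space can have honest credible balls if and only if $s\ge 1/4$. For $1/4<s<1/2$, a single prior carried by the smooth sequences gives credible balls which are honest over the whole of $\ell^2$ and have minimax radius for every smoothness.

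**AMS 2000 subject classifications:** Primary 62G15, 62G20; secondary 62C10, 62F15.

**Keywords and phrases:** Credible ball, honest coverage, nonparametric Bernstein-von Mises Theorem.

## Introduction

In a regular parametric model, a statistician may put a smooth positive prior on the parameter space and report a credible ball. By the Bernstein-von Mises (BvM) Theorem, this ball is asymptotically a confidence set, locally uniformly in the parameter. We ask whether any prior on the parameter space can achieve this in the Gaussian white noise model

$$X=\theta+n^{-1/2}\varepsilon, \tag{1}$$

where $\theta\in\ell^2$ and $\varepsilon$ is a sequence of independent standard normal variables.

Cox [4] and Freedman [8] showed that the standard Gaussian priors fail at almost every parameter they generate. Leahu [12] examined the same priors along the Sobolev scale. Coverage holds throughout a space of this scale exactly when the space has prior probability zero, and he drew the general lesson that coverage requires a prior which assigns null mass to the parameter space. We call this the *null-mass phenomenon*. Knapik, van der Vaart and van Zanten [11] obtained corresponding results uniformly over Sobolev balls. These arguments rest on Gaussian conjugacy. They leave open the possibility that a better prior could both live on the parameter space and cover it.

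Later work took two directions. One keeps the $\ell^2$-norm and multiplies the radius by a blow-up factor [17, 19, 20]. The negative results there concern particular families of priors, such as sieve priors [17] or arbitrary mixtures over the regularity of a Gaussian prior [20]. The other direction, opened by Castillo and Nickl [3] and made adaptive by Ray [15], uses norms in which white noise is finite, essentially $H^{-s}$ with $s>1/2$. In those norms, priors on the parameter space do give correct coverage.

This paper settles the question for arbitrary priors and for all the norms $H^{-s}$, $s\ge 0$. There are three main results.

- **Let $0\le s<1/4$, which includes the $\ell^2$-norm.** If a prior gives positive mass to an open Sobolev ball, its worst-case coverage over that ball tends to zero along a set of sample sizes of density one (Theorem 1). No independence, tail or contraction condition is needed beyond the existence of the credible ball. On Hölder balls, honesty fails at almost every level (Theorem 2).
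- **Let $s>1/4$.** One prior, concentrated on the intersection of all Sobolev spaces, is honest over the whole of $\ell^2$. It satisfies a BvM statement for the squared norm under a very weak lower bound on the signal. Its radius adapts to the smoothness in the range $1/4<s<1/2$, where white noise has infinite norm and the rates are nonparametric (Theorem 3).
- **The critical index $s=1/4$ belongs to the positive side** (Theorem 4).

Theorem 1 does not follow from the lower bounds for honest confidence balls of Li [13] and Robins and van der Vaart [16]. Those bounds restrict the radius, and the radius of a credible ball may be far above the testing rate $\sqrt{\rho_n}$. The obstruction found here concerns the *thickness* of the posterior. We show that any posterior whose prior lives on a Sobolev space concentrates the squared distance from its mean in an interval of length $o(\rho_n)$. The parameter space contains undetectable perturbations of squared length of order $\rho_n$, and they carry the truth across this shell.

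Section 1 collects the tools we use. Section 2 contains the negative results and Section 3 the positive ones. Technical lemmas are stated in Section 4 (Appendix), and all proofs are in Section 5.

## Notations and conventions

For $j\ge0$ let $I_j=\{2^j,\dots,2^{j+1}-1\}$, and let $x^{(j)}$ be the restriction of a sequence $x$ to $I_j$. The Euclidean norm is $|\cdot|$ and the $\ell^2$-norm is $\|\cdot\|$. We use the Sobolev and Hölder norms in wavelet form,

$$\|x\|_r^2=\sum_{j\ge0}2^{2rj}|x^{(j)}|^2,\qquad \|x\|_{\beta,\infty}=\sup_{j\ge0}2^{(\beta+1/2)j}\max_{k\in I_j}|x_k| .$$

The corresponding spaces are $H^r$ and $\mathcal C^\beta$, and the inner product of $H^r$ is $\langle\cdot,\cdot\rangle_r$. Thus $H^0=\ell^2$, and the balls of $\mathcal C^\beta$ are hyperrectangles. Balls may have any center. Throughout, $\beta>0$ and $s\ge0$.

A *prior* is a Borel probability measure $\pi$ on $\ell^2$ which does not depend on $n$. We write $\mathbb P_\theta$ for the law of (1), $\vartheta$ for a random parameter, $\Pi_n$ for the posterior, $\hat\vartheta$ for its mean and $\Delta=\hat\vartheta-\vartheta$. As in [12], $\mathfrak L_n(\cdot|X)$ and $\mathfrak L_n(\cdot|\theta)$ denote posterior and sampling distributions. Total variation distance is the supremum over events. The constant $C$ may change from line to line.

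## 1. Preliminary results on Gaussian shift experiments

**Bayes' Formula:** The laws $\mathbb P_\theta$, $\theta\in\ell^2$, are mutually equivalent, and $\Pi_n$ has $\pi$-density proportional to $\exp(n\langle\vartheta,X\rangle-n\|\vartheta\|^2/2)$. If $\pi$ has bounded support and $\Sigma$ is the posterior covariance, differentiation gives

$$\partial\hat\vartheta_k/\partial X_l=n\Sigma_{kl}. \tag{2}$$

**Sequential Representation:** We may take $X$ to be the average of $Y_1,\dots,Y_n$, where $Y_i$ is $\vartheta$ plus an independent copy of $\varepsilon$. Then $\Pi_n$ is the law of $\vartheta$ given $\mathcal F_n=\sigma(Y_1,\dots,Y_n)$. Since $\vartheta$ is $\mathcal F_\infty$-measurable, martingale convergence gives, for $\vartheta\sim\pi$ and every Borel set $A$,

$$\Pi_n(A)\to\mathbf 1_A(\vartheta)\quad\text{a.s.} \tag{3}$$

**Stein's Identities** (see [2, Theorem 2.1])**:** If $Z$ is standard normal in $\mathbb R^K$ and $f:\mathbb R^K\to\mathbb R^K$ is Lipschitz, then $\mathbb E Z_kf_k(Z)=\mathbb E\,\partial_kf_k(Z)$ and

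$$\mathbb E\big(\langle Z,f(Z)\rangle-\operatorname{div}f(Z)\big)^2=\mathbb E|f(Z)|^2+\mathbb E\sum_{k,l}\partial_kf_l(Z)\,\partial_lf_k(Z). \tag{4}$$

**Ingster's Bound** (see [10])**:** Let $Z$ be standard normal in $\mathbb R^D$ and let $\zeta$ be an independent vector of random signs. If $na^2\sqrt D\le1$, the total variation distance between the laws of $a\zeta+n^{-1/2}Z$ and $n^{-1/2}Z$ is at most $na^2\sqrt D$. Indeed, their $\chi^2$-divergence is $\cosh(na^2)^D-1\le n^2a^4D$.

## 2. Priors which charge the parameter space

A credible ball of level $p\in(0,1)$ has the form

$$B_n^p=\{x:\|x-T_n^p\|_{-s}^2\le q_n^p\}.$$

We consider the two usual constructions.

- The *central* ball has $T_n^p=\hat\vartheta$, and $q_n^p$ is the least number for which $\Pi_n(B_n^p)\ge p$. When speaking of central balls we assume that $\Xi_n:=\int\|\vartheta\|^2\,d\Pi_n$ is a.s. finite for some $n$, hence for all larger $n$.
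- The *minimal* ball is any measurable choice of a smallest closed ball of $H^{-s}$ with posterior mass at least $p$. It requires no assumption on the prior.

Smallest balls exist by weak compactness. Indeed, suppose that balls have masses at least $p_i\to p$ and radii $r_i\to r$. Their centers are bounded, and the ball of radius $r$ about a weak limit point of the centers has mass at least $p$. This also shows that $q_n^p$ is left-continuous in $p$. For both constructions $q_n^p$ is nondecreasing in $p$, and

$$x<q_n^{p'}\ \Longrightarrow\ \Pi_n\{\|\vartheta-T_n^p\|_{-s}^2\le x\}<p'. \tag{5}$$

All results of this section hold for both constructions.

**Definition.** We say that:

- the balls $B_n^p$ are *honest* over $\Theta$ if $\liminf_n\inf_{\theta\in\Theta}\mathbb P_\theta\{\theta\in B_n^p\}\ge p$;
- the *BvM statement for the squared norm* holds at $\theta$ if the Kolmogorov distance between $\mathfrak L_n(\|\Delta\|_{-s}^2|X)$ and $\mathfrak L_n(\|\Delta\|_{-s}^2|\theta)$ tends to zero in $\mathbb P_\theta$-probability.

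The second property is weaker than its Hellinger version in [12].

### 2.1. The thickness of the posterior

Let $0\le s<1/4$, and put

$$k_N=N^{\frac1{2\beta+1}},\qquad K_N=N^{\frac2{4\beta+1}},\qquad \rho_N=K_N^{-2\beta-2s}=\frac{K_N^{1/2-2s}}N .$$

Here $k_N$ is the effective dimension for estimation, $K_N$ is the one for testing, and $k_N=o(K_N)$.

Given a Borel set $A$ with $\pi(A)>0$, let $\mathbb Q_N$ be the following law. The sample size $n$ is uniform on $\{N,\dots,2N-1\}$, the parameter $\vartheta$ is drawn independently from $\pi(\cdot|A)$, and $X=\vartheta+n^{-1/2}\varepsilon$. Credible balls are still computed from the full prior $\pi$. The symbols $O_{\mathbb Q}$ and $o_{\mathbb Q}$ denote orders in $\mathbb Q_N$-probability as $N\to\infty$.

**Proposition 1.** *Let $0\le s<1/4$ and let $A$ be bounded in $H^\beta$ or in $\mathcal C^\beta$, with $\pi(A)>0$. There are numbers $\delta_N=O(\rho_N)$ and statistics $S=S(N,n,X)$ such that, for every $p\in(0,1)$,*

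$$\|\vartheta-T_n^p\|_{-s}^2=S+O_{\mathbb Q}(\delta_N),\qquad q_n^p=S+O_{\mathbb Q}(\delta_N), \tag{6}$$

*and*

$$\|\vartheta-T_n^p\|_{-s}^2=O_{\mathbb Q}(k_N^{1-2s}/N). \tag{7}$$

*If $A$ is bounded in $H^\beta$, then $\delta_N=o(\rho_N)$.*

We measure coverage over a set $U$ by

$$W_N^p(U)=\frac1N\sum_{n=N}^{2N-1}\ \inf_{\theta\in U}\mathbb P_\theta\{\theta\in B_n^p\}.$$

Suppose that $U$ is an open ball of $H^\beta$ or $\mathcal C^\beta$ with $\pi(U)>0$. For some $d\in(0,1/2]$, the concentric open ball $A$ whose radius is smaller by $d$ still has positive mass. We use this $A$ to define $\mathbb Q_N$.

**Lemma 1.** *Let $0\le s<1/4$ and fix $L\ge1$. Put*

$$h_N=\tfrac12d^2(2L)^{-2\beta-2s}\rho_N,\qquad\gamma=L^{-2\beta-1/2}.$$

*Then, for every $p\in(0,1)$,*

$$W_N^p(U)\le\mathbb Q_N\big\{\|\vartheta-T_n^p\|_{-s}^2\le q_n^p-h_N\big\}+\gamma+o(1). \tag{8}$$

### 2.2. The null-mass theorem

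**Theorem 1.** *Let $0\le s<1/4$, let $\pi$ be any prior, and let $U$ be an open ball of $H^\beta$ with $\pi(U)>0$. Then $W_N^p(U)\to0$ for every $p\in(0,1)$. Consequently, along a set of integers $n$ of density one,*

$$\inf_{\theta\in U}\mathbb P_\theta\{\theta\in B_n^p\}\to0.$$

**Corollary 1.** *Let $0\le s<1/4$. Suppose that, for some $p\in(0,1)$ and every ball $U$ of $H^\beta$,*

$$\liminf_n\inf_{\theta\in U}\mathbb P_\theta\{\theta\in B_n^p\}>0.$$

*Then $\pi(H^\beta)=0$.*

The natural analogue of a positive prior density is a prior which charges every ball. In that case the failure occurs at fixed parameters, and at most of them in the sense of category.

**Corollary 2.** *Let $0\le s<1/4$ and suppose that $\pi$ charges every open ball of $H^\beta$. For every $p\in(0,1)$, the set of $\theta\in H^\beta$ with $\liminf_n\mathbb P_\theta\{\theta\in B_n^p\}=0$ is a dense $G_\delta$ in $H^\beta$. On the set obtained from central balls, the BvM statement for the squared norm fails.*

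On a Hölder ball, the shell may be as thick as $\rho_N$. However, the displacement $h_N/\rho_N$ in Lemma 1 decreases more slowly in $L$ than the price $\gamma$, precisely because $s<1/4$. This is enough to exclude nominal coverage.

**Theorem 2.** *Let $0\le s<1/4$, let $\pi$ be any prior, and let $U$ be an open ball of $\mathcal C^\beta$ with $\pi(U)>0$. Then the levels $p$ at which $B_n^p$ is honest over $U$ form a Lebesgue null set.*

### 2.3. Conclusions and remarks

The hypothesis $\pi(U)>0$ cannot be dropped, since undersmoothing Gaussian priors are honest over Sobolev balls in $\ell^2$ [11].

Nor can uniformity be removed from Corollary 1. Take $s=0$ and the equal mixture of the point mass at $0$ and $\bigotimes_k\mathcal N(0;k^{-1-2\beta})$, so that $\pi(H^\beta)=1/2$. At $\theta=0$ the posterior weight of the atom tends to one by (3), and so does the coverage of central balls. At any other $\theta\in H^\beta$ this weight is exponentially small. By [12, Theorem 3 and Lemma 4], the ratio of the squared error to $q_n^p$ then tends to a constant less than one, so the coverage again tends to one. A pointwise statement therefore needs an additional condition, such as the one in Corollary 2.

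The proof of Theorem 1 is unchanged if a deterministic $o(\rho_n)$ is added to the squared radius. It does not exclude a constant blow-up factor. Rather, it shows that some enlargement is unavoidable for every prior on the parameter space.

The prior must also be fixed. For a given sample size, priors which induce coverage exist on finite or compact parameter spaces, for suitably defined credible regions [6, 14].

## 3. Honest credible balls in weaker norms

In this section all credible balls are central. Given $\kappa\in\{0,1\}$ and numbers $\tau_j>0$, consider the prior under which the blocks are independent and

$$\vartheta^{(j)}\,|\,v_j\sim\mathcal N(0;v_jI),\qquad v_j\text{ has density proportional to }(\tau_j+v)^{-3}\text{ on }[\kappa\tau_j,\infty). \tag{9}$$

Scale mixtures of this kind go back to Strawderman [18], and block priors were used for adaptive contraction by Gao and Zhou [9]. Since $\mathbb Ev_j\le3\tau_j$, we have $\mathbb E\|\vartheta\|_\beta^2\le3\sum_j2^{(2\beta+1)j}\tau_j$.

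### 3.1. The BvM statement above the threshold

**Theorem 3.** *Let $\pi$ be the prior (9) with $\kappa=1$ and $\tau_j=2^{-j^2}$. Then $\pi(H^\beta)=1$ for every $\beta$. Moreover, for every $s>1/4$ and $p\in(0,1)$:*

(i) *The balls $B_n^p$ are honest over $\ell^2$.*

(ii) *For every $j_0$, the BvM statement for the squared norm holds, and $\mathbb P_\theta\{\theta\in B_n^p\}\to p$, uniformly over the set*

$$\{\theta\in\ell^2:\ |\theta^{(j)}|^2\ge2^{j-j^2}\text{ for all }j\ge j_0\}.$$

(iii) *If $s<1/2$, then for every $\beta>0$ the radius of $B_n^p$ is $O_{\mathbb P_\theta}(n^{-(\beta+s)/(2\beta+1)})$, uniformly over balls of $H^\beta$ and of $\mathcal C^\beta$.*

The rate in (iii) is the minimax rate of estimation in $H^{-s}$. Every sequence of exact polynomial decay satisfies the condition in (ii) for some $j_0$. This includes all the classes $\mathcal B_\omega$ of [12].

### 3.2. The critical norm

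At $s=1/4$, about $\log n$ blocks contribute comparable fluctuations to the squared error. Their posterior and sampling variances now have to be matched.

**Theorem 4.** *Let $s=1/4$, and let $\pi$ be the prior (9) with $\kappa=0$ and $\tau_j=2^{-(2\beta+1)j}(j+1)^{-2}$. Then $\pi(H^\beta)=1$. For every $p\in(0,1)$, the balls $B_n^p$ are honest over every ball of $H^\beta$, and their radius is $O_{\mathbb P_\theta}(n^{-(\beta+1/4)/(2\beta+1)})$ uniformly over such balls.*

**Corollary 3.** *For $\beta>0$ and $s\ge0$, the following statements are equivalent:*

(i) *Some prior with $\pi(H^\beta)>0$ has credible $H^{-s}$-balls which, at some level, are honest over every ball of $H^\beta$.*

(ii) *Some prior with $\pi(H^\beta)=1$ has this property at all levels.*

(iii) $s\ge1/4$.

### 3.3. Conclusions and remarks

A block of white noise of length $2^j$ has squared norm with mean $2^j$ and standard deviation of order $2^{j/2}$. After weighting by $2^{-2sj}$, the means are summable when $s>1/2$, and the standard deviations are summable when $s>1/4$. The first condition underlies the weak BvM theorems of [12, Theorem 1] and [3]. Corollary 3 shows that the second decides whether a prior on the parameter space can have honest credible balls.

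A related threshold occurs in frequentist work. Deo and Randrianarisoa [5] construct fully adaptive confidence sets in Wasserstein distance, which behaves like a norm of order $-1$, in dimensions up to four. Beyond their threshold one loses unrestricted adaptation. Below ours, a prior on the parameter space loses honesty even when the smoothness is known.

## 4. Appendix

The first two lemmas concern general priors. Expectations in them are taken with $\vartheta$ drawn from the prior. The idea of controlling posterior covariances by averaging over the signal-to-noise ratio is known from stochastic localization [7] and overlap concentration [1]. We use a discrete version.

**Lemma 2.** *Let $f=f(\vartheta)$ be bounded, let $f_n=\mathbb E[f|\mathcal F_n]$, and suppose that $\Xi_N<\infty$ a.s. Then*

$$\sum_{n\ge N}\mathbb E\,\frac{\|\operatorname{Cov}(f,\vartheta|\mathcal F_n)\|^2}{1+\Xi_n}\le\mathbb E(f-f_N)^2 .$$

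**Lemma 3.** *Consider a prior carried by $\{\|\theta\|\le M\}$, with posterior mean $m$ and posterior covariance $\Sigma$ at sample size $n$. For $w_1,\dots,w_K\ge0$ put $V=\sum_{k\le K}w_k^2$ and*

$$H_n^2=\sum_{k,l\le K}w_kw_l\Sigma_{kl}^2,\qquad S_n=\sum_{k\le K}w_k\Big[(m_k-X_k)^2+2\Sigma_{kk}-\frac1n\Big].$$

*Then*

$$\sum_{n\ge N}\mathbb EH_n^2\le\frac{(1+M^2)V}N,\qquad\mathbb E\Big(\sum_{k\le K}w_k(m_k-\vartheta_k)^2-S_n\Big)^2\le\frac{2V}{n^2}+4\,\mathbb EH_n^2 .$$

The other two lemmas concern a single block of the prior (9), rescaled to unit noise. Put

$$D=2^j,\quad t=n\tau_j,\quad \mu=\sqrt n\,\theta^{(j)},\quad y=\sqrt n\,X^{(j)}=\mu+\varepsilon,\quad R=|y|^2,\quad\bar R=D+|\mu|^2 ,$$

where $\varepsilon$ now stands for $\varepsilon^{(j)}$. The shrinkage factor $c=1/(1+nv_j)$ has posterior density proportional to

$$c^{D/2+1}e^{-cR/2}(1-c+tc)^{-3},\qquad 0<c\le c^*:=\frac1{1+\kappa t}. \tag{10}$$

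A rescaled posterior draw is $(1-c)y+\sqrt{1-c}\,\xi$, with $\xi$ standard normal and independent of $(y,c)$. Let $\bar c=\mathbb E[c|y]$. The squared distances of this draw and of the truth from the posterior mean are, respectively,

$$\Lambda=|(\bar c-c)y+\sqrt{1-c}\,\xi|^2,\qquad\Lambda'=|\varepsilon-\bar cy|^2 .$$

Define the deterministic quantities

$$c_0=\min\{c^*,D/\bar R\},\qquad G=D-c_0\bar R\in[0,D],\qquad\lambda=1+\log^+\frac1{t\sqrt D}.$$

They satisfy

$$G=0\iff|\mu|^2\ge\kappa tD,\qquad\quad D(1-c_0)\le\min\{D,\,|\mu|^2+tD\}. \tag{11}$$

Expectations below refer to the joint law of $(y,c,\xi)$ for fixed $\mu$. We write $O_1(x)$ for a random variable whose $L^1$-norm is at most an absolute constant times $x$.

**Lemma 4.** (i) *One can realize $c$ so that $c\le\Gamma/R$, where $\Gamma$ is independent of $(y,\xi)$ and has the $\chi^2$-law with $D+4+6/t$ degrees of freedom. In particular, $\bar cR\le D+4+6/t$.*

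(ii) *There are absolute constants $C$ and $D_0$ such that, if $D\ge D_0$ and $\lambda\le\sqrt D$, then $c/c_0-1$ and $\bar c/c_0-1$ have $L^4$-norms at most $C\lambda/\sqrt D$.*

**Lemma 5.** *Let $D\ge D_0$ and $\lambda\le\sqrt D$.*

(i) *$\Lambda=D(1-c_0)+O_1(\lambda\sqrt D)$ and $\Lambda'=D(1-c_0)-c_0G+O_1(\lambda\sqrt D)$.*

(ii) *If $\kappa=0$, then $\mathbb E\Lambda'\le|\mu|^2+C\lambda^2$.*

(iii) *If $\kappa=0$ and $t\sqrt D\ge1$, put $F=D(1-c_0)+c_0^2(R-\bar R)$. Then*

$$\Lambda\ge F+\sqrt D\,Z+O_1(1+1/t),\qquad\Lambda'=F+\sqrt D\,Z'+O_1(1).$$

*Here $Z$ is independent of $y$. The variables $Z$ and $Z'$ are centered, have a common variance in $[1,2]$, and have fourth moments bounded by an absolute constant.*

## 5. Proofs of the results

*Proof of Proposition 1.* Let $\nu=\pi(\cdot|A)$. Its posterior is $\nu_n=\Pi_n(\cdot|A)$, with mean $m$ and covariance $\Sigma$, say. Under $\mathbb Q_N$, the law of $\vartheta$ given $(n,X)$ is $\nu_n$. Put $w_k=2^{-2sj}$ for $k\in I_j$.

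*Step 1: the thickness.* Define

$$b(J)=\int\sum_{j\ge J}2^{-2sj}|\theta^{(j)}|^2\,\nu(d\theta),\qquad\delta_N=\min_{J\ge0}\Big\{\frac{2^{(1/2-2s)J}}N+b(J)\Big\}\ge\frac1N .$$

For both kinds of $A$ we have $b(J)\le C2^{-2(\beta+s)J}$. Taking $2^J$ of order $K_N$ gives $\delta_N=O(\rho_N)$. If $A$ is bounded in $H^\beta$, then by dominated convergence

$$2^{2(\beta+s)J}b(J)\le\int\sum_{j\ge J}2^{2\beta j}|\theta^{(j)}|^2\,\nu(d\theta)\to0.$$

Taking $2^J$ within a factor two of $\alpha K_N$ then gives $\limsup\delta_N/\rho_N\le C\alpha^{1/2-2s}$ for every $\alpha>0$. Hence $\delta_N=o(\rho_N)$.

*Step 2: distance from an arbitrary center.* Let $J$ attain the minimum. Apply Lemma 3 to $\nu$ with $K=2^J-1$, and let $S=S_n$. Since $s<1/4$, we have $V\le C2^{(1-4s)J}$, so $\sqrt V/N\le C\delta_N$. The variable $\Upsilon=\sum_{k>K}w_k\Sigma_{kk}$ has mean at most $b(J)$. Averaging Lemma 3 over $n$ therefore gives

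$$\mathbb E_{\mathbb Q}\big|\|\vartheta-m\|_{-s}^2-S\big|\le C\delta_N,\qquad\mathbb E_{\mathbb Q}(H_n+\Upsilon)\le C\delta_N .$$

Let $T$ be any statistic with values in $H^{-s}$, and put $u=T-m$. Splitting the coordinates at $K$ and using the Cauchy-Schwarz inequality, we get

$$\int\langle\vartheta-m,u\rangle_{-s}^2\,d\nu_n\le2\|u\|_{-s}^2(H_n+\Upsilon).$$

It follows that

$$\|\vartheta-T\|_{-s}^2=S+\|u\|_{-s}^2+\big(\delta_N+\sqrt{\delta_N}\,\|u\|_{-s}\big)\,\Omega, \tag{12}$$

where $\Omega=\Omega(N,n,X,\vartheta)$ satisfies $\mathbb E_{\mathbb Q}|\Omega|\le C$.

*Step 3: quantiles of the full posterior.* Put $\omega=\Pi_n(A)$. The total variation distance between $\Pi_n$ and $\nu_n$ is $1-\omega$, and $\mathbb E_{\mathbb Q}(1-\omega)\to0$ by (3). Thus

$$\mathbb E_{\mathbb Q}\Pi_n\{|\Omega|>x\}\le C/x+o(1),$$

so the $p$-quantile of $\Omega$ under $\Pi_n$ is $O_{\mathbb Q}(1)$. By (12), the least squared radius $q(T)$ of a ball about $T$ with $\Pi_n$-mass at least $p$ satisfies

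$$q(T)=S+\|u\|_{-s}^2+\big(\delta_N+\sqrt{\delta_N}\,\|u\|_{-s}\big)O_{\mathbb Q}(1). \tag{13}$$

*Step 4: location of the center.* We claim that $u=T_n^p-m$ satisfies

$$\|u\|_{-s}^2=O_{\mathbb Q}(\delta_N). \tag{14}$$

For the minimal ball, $q(T_n^p)\le q(m)$. Applying (13) to both centers gives

$$\|u\|_{-s}^2\le\big(\delta_N+\sqrt{\delta_N}\,\|u\|_{-s}\big)O_{\mathbb Q}(1),$$

which implies (14).

For the central ball, apply Lemma 2 to $\pi$ and $f=\mathbf 1_A$. Here $\operatorname{Cov}(f,\vartheta|\mathcal F_n)=\omega(m-\hat\vartheta)$. Since $\nu\le\pi/\pi(A)$, we obtain

$$\mathbb E_{\mathbb Q}\frac{\omega^2\|u\|^2}{1+\Xi_n}\le\frac1{N\pi(A)} .$$

Choose $n_0$ with $\Xi_{n_0}<\infty$ a.s. Under $\pi$ we have $\mathbb E[\Xi_n|\mathcal F_{n_0}]=\Xi_{n_0}$ for $n\ge n_0$. Hence $(\Xi_n)_{n\ge n_0}$ is tight under $\pi$, and so under $\nu$. As $\omega\to1$, it follows that $\|u\|_{-s}^2\le\|u\|^2=O_{\mathbb Q}(1/N)$. This gives (14) because $\delta_N\ge1/N$.

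Now (6) follows from (12)–(14).

Finally, the Bayes risk of $m$ is at most that of the estimator which keeps the blocks $j<J$ of $X$ and sets the others to zero. That risk is at most $C2^{(1-2s)J}/N+b(J)$, which is $O(k_N^{1-2s}/N)$ when $2^J$ is of order $k_N$. Since $\rho_N\le k_N^{-2\beta-2s}=k_N^{1-2s}/N$, (7) follows from (14). $\square$

*Proof of Lemma 1.* Choose $j$ so that $D=2^j$ satisfies $LK_N\le D<2LK_N$, and put $a=dD^{-\beta-1/2}$. Let $\eta$ equal $a\zeta$ on $I_j$, with independent random signs $\zeta_k$, and let it vanish elsewhere. Then $\|\eta\|_\beta=\|\eta\|_{\beta,\infty}=d$, so $\vartheta+\eta\in U$ whenever $\vartheta\in A$. Moreover, for $n<2N$,

$$\|\eta\|_{-s}^2=d^2D^{-2\beta-2s}\ge2h_N,\qquad na^2\sqrt D\le2d^2L^{-2\beta-1/2}\le\gamma\le 1. \tag{15}$$

Let $(n,\vartheta,X)\sim\mathbb Q_N$ be independent of $\zeta$, and put $X'=X+\eta$. An infimum is at most an average, so

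$$W_N^p(U)\le\mathbb P\{\vartheta+\eta\in B_n^p(X')\}.$$

Given $n$, $\vartheta$ and $X'=x$, the signs $\zeta_k$ are independent with means $\tanh(na(x_k-\vartheta_k))$. Let $\phi(n,\vartheta,x)\in[0,1]$ be the probability that $\vartheta+\eta\in B_n^p(x)$ when the signs have this law. By Ingster's Bound and (15), the laws of $(n,\vartheta,X')$ and $(n,\vartheta,X)$ are within $\gamma$ in total variation. Therefore

$$W_N^p(U)\le\mathbb E\phi(n,\vartheta,X')\le\mathbb E_{\mathbb Q}\phi(n,\vartheta,X)+\gamma. \tag{16}$$

Put $z=\vartheta-T_n^p(X)$. If $\|z+\eta\|_{-s}^2\le q_n^p$, then by (15) either $\|z\|_{-s}^2\le q_n^p-h_N$ or $|\langle\eta,z\rangle_{-s}|\ge h_N/2$.

Under the law of the signs which defines $\phi(n,\vartheta,X)$, their means are $\tanh(\sqrt n\,a\varepsilon_k)$. The second moment of $\langle\eta,z\rangle_{-s}=D^{-2s}a\sum_{k\in I_j}\zeta_kz_k$ is therefore at most

$$D^{-2s}a^2\|z\|_{-s}^2\big(1+na^2|\varepsilon^{(j)}|^2\big).$$

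By (15), the last factor is $O_{\mathbb Q}(\sqrt D)$ and $a^2\sqrt D\le1/N$. By (7), the whole expression is

$$O_{\mathbb Q}\big(K_N^{-2s}k_N^{1-2s}/N^2\big)=o_{\mathbb Q}\big(K_N^{1-4s}/N^2\big)=o_{\mathbb Q}(\rho_N^2).$$

Chebyshev's inequality gives

$$\phi(n,\vartheta,X)\le\mathbf 1\{\|z\|_{-s}^2\le q_n^p-h_N\}+o_{\mathbb Q}(1).$$

Since $\phi\le1$, (8) follows from (16). $\square$

*Proof of Theorem 1 and Corollary 1.* By (6), $\|\vartheta-T_n^p\|_{-s}^2-q_n^p=o_{\mathbb Q}(\rho_N)$. For fixed $L$, the number $h_N$ is a positive constant times $\rho_N$. So the probability in (8) tends to zero, and $\limsup_NW_N^p(U)\le L^{-2\beta-1/2}$. Let $L\to\infty$.

The Cesàro means of the worst-case coverage then tend to zero. For a nonnegative sequence, this implies convergence to zero along a set of density one.

If $\pi(H^\beta)>0$, some open ball has positive mass, which gives Corollary 1. $\square$

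*Proof of Corollary 2.* Fix $n$ and let $\theta_i\to\theta$ in $H^\beta$. Then $\mathbb P_{\theta_i}\to\mathbb P_\theta$ in total variation. Since $B_n^p$ is closed, $\limsup_i\mathbf 1\{\theta_i\in B_n^p\}\le\mathbf 1\{\theta\in B_n^p\}$. By Fatou's Lemma, coverage is upper semicontinuous in $\theta$. Hence the sets

$$\bigcup_{n\ge i}\big\{\theta\in H^\beta:\mathbb P_\theta\{\theta\in B_n^p\}<1/i\big\}$$

are open. They are dense by Theorem 1. Their intersection is the set in the statement, and Baire's Theorem applies.

Suppose the BvM statement holds at $\theta$. With probability tending to one, the central $q_n^p$ is then at least the $(p/2)$-quantile of $\mathfrak L_n(\|\Delta\|_{-s}^2|\theta)$. The lower limit of the coverage is thus at least $p/2$. $\square$

*Proof of Theorem 2.* Fix $p_0\in(0,1/2)$, and take $L$ so large that $4\gamma\le p_0/2$. For $p\in[p_0,1-p_0]$ let

$$E_p=\{q_n^p-q_n^{p-4\gamma}\ge h_N\}.$$

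By (5), the posterior mass of $\{\|\vartheta-T_n^p\|_{-s}^2\le q_n^p-h_N\}$ is always less than $p$, and it is less than $p-4\gamma$ outside $E_p$. By Step 3 of the proof of Proposition 1, replacing $\nu_n$ by $\Pi_n$ changes expected masses by $o(1)$. So (8) yields

$$W_N^p(U)\le p-4\gamma\,\mathbb Q_N(E_p^c)+\gamma+o(1).$$

Honesty at level $p$ therefore forces $\liminf_N\mathbb Q_N(E_p)\ge3/4$.

On the other hand, since $q_n^p$ is nondecreasing in $p$,

$$\int_{p_0}^{1-p_0}\mathbf 1_{E_p}\,dp\le\frac1{h_N}\int_{p_0}^{1-p_0}\big(q_n^p-q_n^{p-4\gamma}\big)\,dp\le\frac{4\gamma}{h_N}\big(q_n^{1-p_0}-q_n^{p_0/2}\big)\le CL^{2s-1/2}\,\Omega_N .$$

Here $\Omega_N=(q_n^{1-p_0}-q_n^{p_0/2})/\rho_N$ does not depend on $L$, and it is $O_{\mathbb Q}(1)$ by (6). By Fatou's Lemma and Fubini's Theorem, the honest levels in $[p_0,1-p_0]$ have outer measure at most

$$\tfrac43\liminf_N\mathbb E_{\mathbb Q}\min\{1,\,CL^{2s-1/2}\Omega_N\}.$$

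This tends to zero as $L\to\infty$, because $s<1/4$. Finally, let $p_0\downarrow0$. $\square$

In the next two proofs a subscript $j$ marks the quantities of Section 4 for the $j$-th block. For both priors $\lambda_j\le1+\log(1/\tau_j)\le C(j+1)^2$. Hence there is a $j_*$, independent of $n$ and $\theta$, such that Lemma 5 applies to all $j\ge j_*$. The claims about $\pi(H^\beta)$ follow from the moment bound after (9).

*Proof of Theorem 3.* Define $e_j$ and $e_j'$ by

$$\Lambda_j=D_j(1-c_{0j})+\big(|\xi^{(j)}|^2-D_j\big)+e_j,$$

$$\Lambda_j'=D_j(1-c_{0j})-c_{0j}G_j+\big(|\varepsilon^{(j)}|^2-D_j\big)+e_j' .$$

By Lemma 5(i), $\mathbb E|e_j|+\mathbb E|e_j'|\le C(j+1)^22^{j/2}$ for $j\ge j_*$. This bound is summable against $2^{-2sj}$, since $s>1/4$.

For fixed $j$ we have $c_j^*\to0$ as $n\to\infty$, because $\kappa=1$. Lemma 4(i) gives

$$\mathbb E[c_j^2R_j|X]\le c_j^*(D_j+4+6/t_j)\to0 .$$

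So $e_j$ and $e_j'$ tend to zero in probability, uniformly in $\theta\in\ell^2$. Consequently, uniformly in $\theta\in\ell^2$, a posterior draw $\vartheta$ and the truth satisfy

$$n\|\vartheta-\hat\vartheta\|_{-s}^2=M_n+\Psi(\xi)+o_P(1),\qquad n\|\theta-\hat\vartheta\|_{-s}^2=M_n-g_n+\Psi(\varepsilon)+o_P(1). \tag{17}$$

Here

$$M_n=\sum_j2^{-2sj}D_j(1-c_{0j}),\qquad g_n=\sum_j2^{-2sj}c_{0j}G_j\ge0,\qquad\Psi(x)=\sum_j2^{-2sj}\big(|x^{(j)}|^2-D_j\big).$$

The first two sums are deterministic. They are finite by (11) and the inequality $G_j\le D_j(1-c_{0j})$.

The series $\Psi(\xi)$ converges in mean square, and its law is continuous because it has an independent summand with a density. As $\xi$ is independent of the data, (17) shows that the posterior distribution function of $n\|\Delta\|_{-s}^2-M_n$ converges uniformly, in probability, to that of $\Psi(\xi)$. For $p'<p<p''$, the number $nq_n^p-M_n$ therefore lies between the $p'$- and $p''$-quantiles of $\Psi(\xi)$ with probability tending to one. Since $g_n\ge0$ and $\Psi(\varepsilon)$ has the same law as $\Psi(\xi)$, (i) follows.

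Under the condition in (ii), (11) gives $G_j=0$ for $j\ge j_0$. Thus $g_n\le\sum_{j<j_0}c_j^*D_j\to0$, and (17) yields both assertions of (ii).

For (iii), we have $|\mu_j|^2+t_jD_j\le Cn2^{-2\beta j}$ on the given ball. By (11),

$$M_n\le C\sum_j2^{-2sj}\min\{2^j,n2^{-2\beta j}\}\le Cn^{(1-2s)/(2\beta+1)}. \tag{18}$$

As $nq_n^p=M_n+O_P(1)$, the claim follows. $\square$

*Proof of Theorem 4.* All estimates are uniform over $\|\theta\|_\beta\le M$. Now $G_j=0$ for all $j$, and the weight of block $j$ is $D_j^{-1/2}$. The numbers

$$x_j=t_j\sqrt{D_j}=n2^{-(2\beta+1/2)j}(j+1)^{-2}$$

satisfy $2^{-2\beta-5/2}\le x_{j+1}/x_j\le2^{-1/2}$. Let $J_1$ be the last index with $x_j\ge1$; it is of order $\log n$. Put $J_2=J_1+\lceil4\log_2J_1\rceil$. We treat four ranges of blocks.

- For $j<j_*$, Lemma 4(i) gives $\mathbb E\Lambda_j+\mathbb E\Lambda_j'=O(1)$. Put $F_j=0$.
- For $j_*\le j\le J_1$, use Lemma 5(iii) and its $F_j$. The weighted remainders have total $L^1$-norm at most $C\sum_{j\le J_1}(D_j^{-1/2}+x_j^{-1})=O(1)$.
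- For $J_1<j\le J_2$, use Lemma 5(i) and put $F_j=D_j(1-c_{0j})$. Since $\lambda_j\le C(j-J_1)$, the weighted remainders have total $L^1$-norm $O((\log J_1)^2)$.
- For $j>J_2$, put $F_j=0$ and use $\Lambda_j\ge0$. We have $|\mu_j|^2/\sqrt{D_j}\le M^2(j+1)^2x_j$ and $x_j\le2^{-(j-J_1-1)/2}$. By Lemma 5(ii) and the choice of $J_2$, $\sum_{j>J_2}D_j^{-1/2}\mathbb E\Lambda_j'=O(1)$.

Let $F=\sum_jD_j^{-1/2}F_j$, which depends only on $\theta$, $n$ and the data. Let $\varsigma_n^2$ be the common variance of $\sum Z_j$ and $\sum Z_j'$, the sums running over $j_*\le j\le J_1$. It is of order $J_1$, so all the remainders above are $o_P(\varsigma_n)$. Thus

$$n\|\vartheta-\hat\vartheta\|_{-1/4}^2\ge F+\sum Z_j+o_P(\varsigma_n),\qquad n\|\theta-\hat\vartheta\|_{-1/4}^2=F+\sum Z_j'+o_P(\varsigma_n).$$

The blocks are independent. By Lyapunov's Theorem, both sums divided by $\varsigma_n$ are asymptotically standard normal, and the first sum is independent of the data. Let $\Phi$ be the standard normal distribution function. For every $p'<p$, the first relation gives $nq_n^p\ge F+\varsigma_n\Phi^{-1}(p')$ with probability tending to one. The second then gives coverage at least $p'-o(1)$. This proves honesty.

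For the radius, Markov's inequality bounds $nq_n^p$ by $(1-p)^{-1}\sum_jD_j^{-1/2}\mathbb E[\Lambda_j|X]$. Let $J_3=\lceil\beta^{-1}\log_2n\rceil$. By Lemma 5(i) and the computation in (18), the terms with $j<J_3$ have total mean $O(n^{1/(4\beta+2)}+\log^3n)$.

The sum of the remaining terms is a function of $(X^{(j)})_{j\ge J_3}$. Under the prior predictive law, its mean is at most $3n\sum_{j\ge J_3}2^j\tau_j=O(1/n)$. On these blocks, both the norm of $\theta$ and the prior mean of the norm of $\vartheta$ are at most $C2^{-\beta J_3}$. The predictive law of the blocks is therefore within $C\sqrt n\,2^{-\beta J_3}\to0$ of their $\mathbb P_\theta$-law in total variation. So the remaining terms are $o_{\mathbb P_\theta}(1)$, and the stated rate follows. $\square$

*Proof of Corollary 3.* Corollary 1 gives (i)→(iii), Theorems 3 and 4 give (iii)→(ii), and (ii)→(i) is trivial. $\square$

*Proof of Lemma 2.* Let $u$ be a unit vector with finitely many nonzero entries. The noise in $Y_{n+1}$ is independent of $\vartheta$ and $\mathcal F_n$. Hence

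$$\operatorname{Cov}(f_{n+1},\langle u,Y_{n+1}\rangle|\mathcal F_n)=\operatorname{Cov}(f,\langle u,Y_{n+1}\rangle|\mathcal F_n)=\langle u,\operatorname{Cov}(f,\vartheta|\mathcal F_n)\rangle,$$

and $\operatorname{Var}(\langle u,Y_{n+1}\rangle|\mathcal F_n)\le1+\Xi_n$. Apply the Cauchy-Schwarz inequality and take the supremum over a countable dense set of such $u$. This gives

$$\|\operatorname{Cov}(f,\vartheta|\mathcal F_n)\|^2\le(1+\Xi_n)\,\mathbb E[(f_{n+1}-f_n)^2|\mathcal F_n].$$

Divide by $1+\Xi_n$, take expectations, and sum over $n$ using the orthogonality of martingale increments. $\square$

*Proof of Lemma 3.* Apply Lemma 2 with $f=\vartheta_k$. Here $\Xi_n\le M^2$, and $\mathbb E(f-f_N)^2\le1/N$ by comparison with the estimator $X_k$. Thus

$$\sum_{n\ge N}\mathbb E\sum_l\Sigma_{kl}^2\le\frac{1+M^2}N.$$

Since $2w_kw_l\le w_k^2+w_l^2$, we have $H_n^2\le\sum_{k\le K}w_k^2\sum_l\Sigma_{kl}^2$. The first inequality follows.

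For the second, condition on $\vartheta$ and $(\varepsilon_k)_{k>K}$, and put

$$f_k=w_k\big(2\sqrt n\,(m_k-\vartheta_k)-\varepsilon_k\big),\qquad k\le K.$$

By (2), $\partial f_k/\partial\varepsilon_l=w_k(2n\Sigma_{kl}-\delta_{kl})$, which is bounded. Expanding the squares shows that

$$n\Big(\sum_{k\le K}w_k(m_k-\vartheta_k)^2-S_n\Big)=\sum_{k\le K}\varepsilon_kf_k-\operatorname{div}f .$$

We apply (4) and remove the conditioning. By the first Stein identity,

$$\sqrt n\,\mathbb E(m_k-\vartheta_k)\varepsilon_k=n\,\mathbb E\Sigma_{kk}=n\,\mathbb E(m_k-\vartheta_k)^2,$$

so $\mathbb Ef_k^2=w_k^2$. Moreover,

$$\sum_{k,l}\partial_kf_l\,\partial_lf_k=\sum_{k,l}w_kw_l(2n\Sigma_{kl}-\delta_{kl})^2\le4n^2H_n^2+V .$$

Dividing by $n^2$ completes the proof. $\square$

*Proof of Lemma 4.* Let $\psi(c)=1-c+tc$, and note that $\psi(c)\ge tc$ on $(0,1]$.

(i) The function $c^{-3/t}\psi(c)^{-3}\mathbf 1\{c\le c^*\}$ is nonincreasing, since $3c(1-t)/\psi(c)\le3/t$. Up to a constant, it is the ratio of the density (10) to the density of $\Gamma/R$ given $y$. So, given $y$, the variable $c$ is stochastically smaller than $\Gamma/R$. Couple the two through a uniform variable independent of $(y,\xi)$.

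(ii) Fix $y$, and put $\hat c=\min\{c^*,D/R\}$. The variable $z=\log(c/\hat c)$ has a density $g$ proportional to

$$\exp\Big\{-\frac D2(e^z-1-z)+\frac{D-\hat cR}2\,e^z+2z\Big\}\,\psi(\hat ce^z)^{-3},\qquad z\le\log(c^*/\hat c).$$

Either $D-\hat cR=0$, or $D-\hat cR>0$ and the range of $z$ is $(-\infty,0]$.

Choose $z'\in[-D^{-1/2},0]$ with $g(z')\le\sqrt D$. Let $z$ be a point of the range with $x:=\sqrt D|z|\ge1$, so that $|z-z'|\le2x/\sqrt D$. We compare $g(z)$ with $g(z')$ factor by factor.

- In both cases above, $(D-\hat cR)(e^z-e^{z'})\le0$.
- Since $e^z-1-z\ge\frac13\min\{z^2,|z|\}$, we have $\frac D2(e^z-1-z)\ge x/6$. Also $\frac D2(e^{z'}-1-z')\le1/4$.
- The ratio $\psi(\hat ce^{z'})/\psi(\hat ce^z)$ is at most $1+|z-z'|/t$ if $t\le1$, and at most $e^{|z-z'|}$ if $t>1$.

For $D\ge D_0$ with $D_0$ large, these bounds give

$$\frac{g(z)}{\sqrt D}\le\frac{g(z)}{g(z')}\le C\Big(1+\frac{2x}{t\sqrt D}\Big)^3e^{-x/6+10x/\sqrt D}\le Ce^{3\lambda-x/10}.$$

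Hence $\mathbb P\{\sqrt D|z|>30\lambda+x\,|\,y\}\le Ce^{-x/10}$ for all $x\ge0$. Using $|e^z-1|\le|z|e^{|z|}$ and $\lambda\le\sqrt D$, we obtain

$$\mathbb E\big[(c/\hat c-1)^4\,\big|\,y\big]\le C\lambda^4/D^2. \tag{19}$$

Next, $R-\bar R=(|\varepsilon|^2-D)+2\langle\mu,\varepsilon\rangle$ has $L^8$-norm at most $C\sqrt{\bar R}$. Rotate so that $\mu$ lies on the first axis. Then $R=y_1^2+\chi$ with $\chi\sim\chi^2_{D-1}$, and $|\mu|^2\le2y_1^2+2\varepsilon_1^2$. So $\bar R/R\le2+(D+2\varepsilon_1^2)/\chi$. Therefore

$$\|R/\bar R-1\|_{L^8}\le C/\sqrt D,\qquad\|\bar R/R\|_{L^8}\le C. \tag{20}$$

The ratio $\hat c/c_0$ lies between $1$ and $\bar R/R$, so (20) gives $\|\hat c/c_0-1\|_{L^4}\le C/\sqrt D$. Together with (19), this proves the bound for $c$. Jensen's inequality gives the bound for $\bar c$. $\square$

*Proof of Lemma 5.* Since $c_0\bar R\le D$, Lemma 4(ii) and (20) show that $(c-\bar c)^2R$ and $(\bar c-c_0)^2R$ are $O_1(\lambda^2)$. The cross term in $\Lambda$ has second moment at most $4\,\mathbb E(c-\bar c)^2R$, and $(c-c_0)(|\xi|^2-D)=O_1(\lambda)$. Hence

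$$\Lambda=D(1-c_0)+D(c_0-c)+(1-c_0)(|\xi|^2-D)+O_1(\lambda^2). \tag{21}$$

For the sampling error, write

$$\Lambda'=|\varepsilon-c_0y|^2-2(\bar c-c_0)\langle y,\varepsilon-c_0y\rangle+(\bar c-c_0)^2R .$$

The inner product has mean $G$ and standard deviation at most $C\sqrt{\bar R}$. The first term equals $|(1-c_0)\varepsilon-c_0\mu|^2$ and has mean $D(1-c_0)-c_0G$. Thus

$$\Lambda'=D(1-c_0)-c_0G+(1-c_0)^2(|\varepsilon|^2-D)-2c_0(1-c_0)\langle\mu,\varepsilon\rangle-2(\bar c-c_0)G+O_1(\lambda^2). \tag{22}$$

Statement (i) follows from (21), (22) and Lemma 4(ii), because $G\le D$, $c_0|\mu|\le\sqrt D$ and $\lambda\le\sqrt D$.

If $\kappa=0$, then $G=0$ and $c_0=D/\bar R$. Taking expectations in (22) and using $D(1-c_0)\le|\mu|^2$ gives (ii).

In (iii) we have $\lambda=1$. By Lemma 4(i), replacing $c$ by $\Gamma/R$ in the second term of (21) gives a lower bound for $\Lambda$. Split $\Gamma=\Gamma_0+\Gamma_1$ into independent $\chi^2$-variables with $D$ and $4+6/t$ degrees of freedom, both independent of $(y,\xi)$. Put $a=\Gamma/D-1$ and $b=R/\bar R-1$. Both have $L^4$-norm at most $C/\sqrt D$, since $1/t\le\sqrt D$. By (20),

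$$D\Big(c_0-\frac\Gamma R\Big)=Dc_0(b-a)-Dc_0\,b(b-a)\frac{\bar R}R=c_0^2(R-\bar R)-c_0(\Gamma_0-D)+O_1(1+1/t).$$

Inserting this into (21), and subtracting $F$ from (22), we obtain the two expansions in (iii) with

$$\sqrt D\,Z=(1-c_0)(|\xi|^2-D)-c_0(\Gamma_0-D),\qquad\sqrt D\,Z'=(1-2c_0)(|\varepsilon|^2-D)-2c_0\langle\mu,\varepsilon\rangle .$$

Finally, $c_0^2|\mu|^2=Dc_0(1-c_0)$. So both fourth moments are bounded, and

$$\operatorname{Var}Z'=2(1-2c_0)^2+4c_0(1-c_0)=2(1-c_0)^2+2c_0^2=\operatorname{Var}Z\in[1,2].\qquad\square$$
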